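# The interpolation threshold of the negative perceptron beyond leading order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative perceptron asks for a unit vector $\theta$ with $y_i\langle x_i,\theta\rangle\ge\kappa$ for $n$ labelled Gaussian points in $\mathbb R^d$, where $\kappa<0$. Montanari, Zhong and Zhou determined the largest feasible ratio $n/d$, denoted $\delta_{\rm s}(\kappa)$, up to a factor $1+o(1)$ as $\kappa\to-\infty$. We give an explicit function $\delta_*(\kappa)$ and prove that $1-\delta_{\rm s}/\delta_*$ lies between two positive multiples of $(\log|\kappa|)^{-4}$. The result covers random labels and labels correlated with a linear signal, for a larger class of link functions than before. For random labels it identifies the exact order of the error in the Gaussian comparison upper bound. The proof reduces both models to one stationary Poisson model, which is analyzed by combining Gordon's inequality with two counts of critical points.

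## 1 Introduction

### 1.1 Motivation: interpolation in a non-convex model

A basic question about a statistical model is how many noisy samples it can fit exactly. For a linear classifier with margin $\kappa$, the interpolators of the data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ form the set
$$\mathsf{ERM}_0(\kappa)=\{\theta\in\mathbb S^{d-1}:\ y_i\langle x_i,\theta\rangle\ge\kappa\ \text{ for all } i\le n\}.$$
We call its elements $\kappa$-margin solutions. Let $n,d\to\infty$ with $n/d\to\delta$. The interpolation threshold $\delta_{\rm s}(\kappa)$ is the supremum of those $\delta$ for which solutions exist with probability bounded away from zero.

For $\kappa<0$ the problem is not convex. Montanari, Zhong and Zhou [MZZ24] bounded $\delta_{\rm s}$ from below by a weighted second moment, and from above by an exponential form of Gordon's inequality due to Stojnic [Sto13]. The ratio of their bounds tends to one as $\kappa\to-\infty$, with no rate given.

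### 1.2 An additional motivation: the accuracy of Gaussian comparison

In the language of spin glasses, the upper bound $\delta_{\rm ub}$ of [Sto13, MZZ24] uses one step of replica symmetry breaking, whereas the threshold is predicted to require infinitely many [FP16]. This raises the question of how much the remaining steps contribute. We determine the order of that contribution at large negative margin.

## 2 Main results

### 2.1 Summary of results

The samples are i.i.d., with $x_i\sim\mathsf N(0,I_d)$ and $\mathbb P(y_i=1\mid x_i)=\varphi(\langle x_i,\theta_*\rangle)$ for a unit vector $\theta_*$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Random labels** ($\varphi\equiv1/2$). Put $b=\Phi(\kappa)\delta_{\rm s}(\kappa)$. The result of [MZZ24] is $b=(1+o(1))\log|\kappa|$. We prove
$$b-\log b+\frac{2}{\pi b}+\frac{8-\pi}{\pi^2b^2}=\log|\kappa|+1+\frac12\log\frac\pi2+O(\log^{-3}|\kappa|),\tag{2.1}$$
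and
$$\frac{c}{\log^4|\kappa|}\le1-\frac{\delta_{\rm s}(\kappa)}{\delta_{\rm ub}(\kappa)}\le\frac{C}{\log^4|\kappa|}.\tag{2.2}$$

**Labels correlated with a linear signal.** The two-sided estimate (2.2) holds with an explicit function $\delta_*(\kappa;\varphi)$ in place of $\delta_{\rm ub}$. For the logistic link $\varphi(t)=(1+e^{-\alpha t})^{-1}$ it gives
$$\delta_{\rm s}(\kappa)=\frac{e^{\alpha|\kappa|}}{4\Phi(\kappa)}\Big(\log|\kappa|+\log\log|\kappa|+1+\log\frac{\pi}{4\alpha}+o(1)\Big).$$
The first term in parentheses is the one found in [MZZ24].

### 2.2 Connection with random polytopes

A $\kappa$-margin solution exists exactly when the convex hull of the points $y_ix_i$ contains no centered ball of radius larger than $|\kappa|$. Thus (2.1) also says how many Gaussian points are needed for their convex hull to contain a centered ball of given large radius.

## 3 Further related work

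Variational formulas for the free energy of the spherical perceptron were proved by OpenAI [OAI26a] and by Aronow and Lopatto [AL26], whose preprint also concerns the capacity. We know [AL26] only through the account of Chen and Mourrat [CM26], which also describes an extension to random activation functions. A sharp threshold and the jamming exponents at $\kappa=-1$ are established in [OAI26b]. These formulas are infinite-dimensional optimization problems. We know of no rigorous evaluation of them as $\kappa\to-\infty$ beyond the leading term of [MZZ24], and we do not use them. For labels with a signal, Chen and El Alaoui [CE26] compute the volume of interpolators at small $n/d$.

The Poisson model of Section 6 is the scaling limit of Gaussian polytopes studied in fixed dimension by Calka and Yukich [CY15]. Physicists study a close relative, the random Lorentz gas [B+21]. Counting the corners of an uncovered region is a classical method for random coverings [Jan86, BCL10], and Lemma B.3 is a variant of it.

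Our lower bound follows the approach to ground states through critical points [Sub17]. Kac–Rice computations for empirical risks appear in [MBB20]. The idea of replacing a second moment computation by a proof that a planted critical point is optimal comes from Huang and Sellke [HS23]. The final concentration and rounding step is a quantitative version of arguments in [MZZ24, ES22].

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_R\subset\mathbb R^N$ for the closed centered ball of radius $R$, and $t_\pm=\max(\pm t,0)$. The letters $Z,Z'$ denote independent standard Gaussian variables or vectors. Constants $c,C>0$ may change from line to line. They are absolute in Appendices A–C and may depend on $\varphi$ elsewhere. The notation $\asymp$ means equality up to such constants. The dimension always tends to infinity first.

## 4 The case of random labels

**Definition 4.1.** Let $J(\sigma)=\sigma\Phi(-\sigma)/\phi(\sigma)$. For $b\ge1$ and $K\ge0$, set
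$$\Lambda(b)=\max_{0<\sigma\le1/b}\big\{b(1-J(\sigma))+\log\sigma\big\},\qquad b_*(K)=\sup\{b\ge1:\Lambda(b)\le\log K\},$$
with $\sup\emptyset=0$.

Lemma A.1 shows that $\Lambda(b_*(K))=\log K$ for large $K$, and that
$$\Lambda(b)=b-\log b-1-\frac12\log\frac\pi2+\frac2{\pi b}+\frac{8-\pi}{\pi^2b^2}+O(b^{-3}).\tag{4.1}$$

The bound $\delta_{\rm ub}(\kappa)$ of [Sto13, MZZ24] is the infimum of those $\delta$ for which some $\lambda>0$ satisfies
$$\Gamma(\lambda):=\frac{\lambda}{\lambda+\sqrt{\lambda^2+4}}+\log\frac{\lambda+\sqrt{\lambda^2+4}}2<\frac{\lambda^2}{4u}-\delta\log\mathbb E e^{-u(\kappa-Z)_+^2}\quad\text{for all }u>0.\tag{4.2}$$

**Theorem 4.2.** *Let the labels be random. There are absolute constants $c,C>0$ such that the following hold for all sufficiently negative $\kappa$.*

*(a) If $\delta\,\Phi(\kappa)\le b_*(|\kappa|)-C\log^{-3}|\kappa|$, then $\mathbb P(\mathsf{ERM}_0(\kappa)\ne\emptyset)\to1$.*

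*(b) If $\delta\,\Phi(\kappa)\ge b_*(|\kappa|)-c\log^{-3}|\kappa|$, then $\mathbb P(\mathsf{ERM}_0(\kappa)\ne\emptyset)\to0$.*

*(c) $|\delta_{\rm ub}(\kappa)\Phi(\kappa)-b_*(|\kappa|)|\le1/|\kappa|$.*

Together with (4.1), this gives (2.1) and (2.2). The proof is in Appendix E.

## 5 Labels correlated with a linear signal

The vector $z=yx$ has density $\omega(\langle z,\theta_*\rangle)$ with respect to $\mathsf N(0,I_d)$, where $\omega(t)=1+\varphi(t)-\varphi(-t)$.

**Assumption 5.1.** The link $\varphi:\mathbb R\to[0,1]$ is measurable, $\omega>0$, and for some $L$,
$$|\log\omega(t)-\log\omega(t')|\le L(1+|t-t'|)\quad\text{for all }t,t'.$$

The monotone links with exponential tails considered in [MZZ24] satisfy this, since for them $\omega(t)\asymp\min(1,e^{\alpha t})$. So do random labels, monotone links with polynomial tails, and labels flipped with a fixed probability.

**Definition 5.2.** For a unit vector $\theta$ with $\langle\theta,\theta_*\rangle=\rho$, let $p_\rho(\kappa)=\mathbb P(\langle z,\theta\rangle<\kappa)$. Set
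$$\delta_*(\kappa;\varphi)=\sup_{|\rho|\le1}\frac{b_*\big(|\kappa|\sqrt{1-\rho^2}\big)}{p_\rho(\kappa)}.$$

**Theorem 5.3.** *Under Assumption 5.1 there are $c,C>0$ such that, for all sufficiently negative $\kappa$,*
$$\lim_{n\to\infty}\mathbb P(\mathsf{ERM}_0(\kappa)\neq\emptyset)=\begin{cases}1&\text{if }\ \delta\le(1-C\log^{-4}|\kappa|)\,\delta_*(\kappa;\varphi),\\[2pt]0&\text{if }\ \delta\ge(1-c\log^{-4}|\kappa|)\,\delta_*(\kappa;\varphi).\end{cases}$$

**Corollary 5.4.** *Suppose $\varphi$ is nondecreasing and $\omega(t)=2C_{\rm tail}e^{\alpha t}(1+o(1/\log|t|))$ as $t\to-\infty$, with $\alpha,C_{\rm tail}>0$. Then*
$$\delta_{\rm s}(\kappa)=\frac{e^{\alpha|\kappa|}}{4C_{\rm tail}\Phi(\kappa)}\Big(\log|\kappa|+\log\log|\kappa|+1+\log\frac{\pi}{4\alpha}+o(1)\Big).$$

These are proved in Appendices D and E.

## 6 Proof ideas

### 6.1 A flat model

At distances of order $1/|\kappa|$, both data models are close to the following *flat model* with parameter $b$. Let $(h_i,g_i)$ be a Poisson process on $\mathbb R\times\mathbb R^N$ with intensity $Nbe^h\,dh\otimes\mathsf N(0,I_N)$. Its constraints and solution set are
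$$h_i(u)=h_i+\langle g_i,u\rangle+\tfrac12|u|^2,\qquad\mathcal S=\{u:h_i(u)\ge0\text{ for all }i\}.$$

The map $(h,g)\mapsto(h(u),g+u)$ preserves Lebesgue measure and $h-|g|^2/2$. It therefore preserves the intensity, and the model is stationary in $u$. Adding $t$ to every $h_i$ replaces $b$ by $be^{-t}$. On a bounded set, only finitely many constraints fall below any given level. Write
$$q(b,R)=\mathbb P_b(\mathcal S\cap\mathbb B_R\ne\emptyset),\qquad q_2(b,R,r)=\mathbb P_b\big({\rm diam}(\mathcal S\cap\mathbb B_R)\ge r\big).$$

**Theorem 6.1.** *There are absolute constants $c_0,C_0>0$ such that, for all large $b$, all $R\in[b^4,b^6]$ and all $N\ge N_0(b,R)$,*
$$-C_0b^{-3}\le\frac1N\log q(b,R)-\log R+\Lambda(b)\le-c_0b^{-3}.$$

After rescaling, the set $\{\theta\in\mathbb S^{d-1}:\langle\theta,\theta_*\rangle=\rho\}$ is a sphere of radius $K=|\kappa|\sqrt{1-\rho^2}$. It consists of about $(K/R)^N$ nearly independent flat pieces with $b=\delta p_\rho$. This leads to the equation $\Lambda(b)=\log K$.

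### 6.2 Lower bound

We count local minima of a smooth barrier function, which acts on the constraints that are nearly tight. A Gaussian comparison shows that a typical planted minimum is the only one in a ball of fixed radius. The expected count then bounds $q(b,R)$ from below. This isolation holds when the barrier has relative width $\varepsilon=C/b$, and such a barrier costs $O(\varepsilon^3)$ in the exponent.

### 6.3 Upper bound

Gordon's inequality gives the exponent $\Lambda(b)$. Its optimizer has $(1+\Theta(1/b))N$ tight constraints, whereas a local maximum of $\min_ih_i(u)$ has only $N+1$. If a local maximum lacks the extra nearly tight constraints, Gordon's bound improves by order $b^{-3}$. If it has them, a direct first moment bound is stronger still.

## 7 Conclusion

At large negative margin, the interpolation threshold is given by a finite-dimensional formula with relative error of exact order $\log^{-4}|\kappa|$. Our results do not determine the threshold at a fixed margin, nor the constant in this error. We expect that constant to depend on full replica symmetry breaking.

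## A Preliminary lemmas

**Lemma A.1.** *The function $J$ is increasing and concave. There is $\sigma_0>0$ such that, for large $b$, the function $b(1-J(\sigma))+\log\sigma$ has a unique maximizer $\sigma_b$ on $(0,\sigma_0]$. It satisfies*
$$b\sigma_bJ'(\sigma_b)=1,\qquad \tfrac12<b\sigma_b<1,\qquad bJ(\sigma_b)\ge1+\sigma_b/2.$$
*Moreover $\Lambda'(b)\in[\frac12,1]$ for large $b$, and (4.1) holds.*

*Proof.* We have
$$J(\sigma)=\int_0^\infty e^{-x^2/(2\sigma^2)-x}dx,\qquad J'(\sigma)=\int_0^\infty x^2e^{-x^2/2-\sigma x}dx.$$
This gives monotonicity, concavity, and $J(\sigma)=\sqrt{\pi/2}\,\sigma-\sigma^2+\sqrt{\pi/8}\,\sigma^3+O(\sigma^4)$.

Choose $\sigma_0$ so that $\sigma J'(\sigma)$ is strictly increasing on $(0,\sigma_0]$. The maximizer is then the root of $b\sigma J'(\sigma)=1$. Hence $b\sigma_b\to\sqrt{2/\pi}$ and $bJ(\sigma_b)=1+\sqrt{2/\pi}\,\sigma_b+O(\sigma_b^2)$. The envelope theorem gives $\Lambda'(b)=1-J(\sigma_b)$.

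Finally, put $x=\sqrt{\pi/2}\,b\sigma$ and $\eta=2/(\pi b)$. Maximizing over $x$ near $1$,
$$\Lambda(b)=b-\log b-\tfrac12\log\tfrac\pi2+\max_x\big\{\log x-x+\eta x^2-\tfrac\pi4\eta^2x^3\big\}+O(\eta^3).$$
The maximum equals $-1+\eta+(2-\pi/4)\eta^2+O(\eta^3)$. ∎

We use Gordon's inequality [Gor85] in the following form. Let $G$ be a standard Gaussian matrix and $Z_0$ an independent standard Gaussian scalar. Let the unit vectors $u_a,v_{a'}$ and the function $\psi(a,a')$ depend continuously on indices in compact sets. Then
$$\min_a\max_{a'}\{\langle u_a,Gv_{a'}\rangle+\psi\}+Z_0\ \ \text{ stochastically dominates }\ \ \min_a\max_{a'}\{\langle u_a,Z\rangle+\langle v_{a'},Z'\rangle+\psi\}.\tag{A.1}$$
Part (b) of the next lemma is the device of [Sto13], for a general target set.

**Lemma A.2.** *Let $G\in\mathbb R^{m\times N}$ be standard Gaussian, let $T\subset\mathbb R^m$ be closed, and let $E$ be the event that $Gw\in T$ for some unit vector $w$. Then:*

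*(a) $\mathbb P(E)\le2\,\mathbb P({\rm dist}(Z,T)\le|Z'|)$, where $Z\in\mathbb R^m$ and $Z'\in\mathbb R^N$.*

*(b) $\mathbb P(E)\le(e(1+r^2))^{N/2}\,\mathbb Ee^{-r\sqrt N{\rm dist}(Z,T)}$ for every $r>0$.*

*Proof.* By monotone convergence we may take $T$ compact. Let
$$Y=\min_{|w|=1,\,x\in T}\ \max_{|\lambda|=1}\langle\lambda,Gw-x\rangle,$$
so that $E=\{Y=0\}$. By (A.1), $Y+Z_0$ dominates ${\rm dist}(Z,T)-|Z'|$. This gives (a). It also gives, for $t>0$,
$$e^{t^2/2}\,\mathbb P(E)\le\mathbb Ee^{t|Z'|}\,\mathbb Ee^{-t\,{\rm dist}(Z,T)}.$$
For (b), take $t=r\sqrt N$ and use $t|Z'|\le t^2/(2s)+s|Z'|^2/2$ with $s=r^2/(1+r^2)$. ∎

The next lemma applies to any Poisson process of closed constraints. The *mass* of a set of constraints is its measure under the intensity.

**Lemma A.3.** *(a) Let $A$ be the event that some $j$-tuple in a given compact set consists of solutions. Let $A'$ be the same event after deleting the constraints in a set $\mathcal D$. If each point of each tuple violates mass at most $m$ of $\mathcal D$, then $\mathbb P(A)\le\mathbb P(A')\le e^{jm}\mathbb P(A)$.*

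*(b) Let $A_i$ be the event that a compact set $X_i$ contains a solution, for $i=1,2$. Partition the constraints into $\mathcal D_1,\mathcal D_2$. If each point of $X_i$ violates mass at most $m$ of $\mathcal D_{3-i}$, then $\mathbb P(A_1\cap A_2)\le e^{2m}\mathbb P(A_1)\mathbb P(A_2)$.*

*Proof.* (a) Condition on the constraints outside $\mathcal D$ and, on $A'$, select a witnessing tuple measurably. The constraints in $\mathcal D$ form an independent Poisson process. They all hold at this tuple with probability at least $e^{-jm}$.

(b) Let $A_i'$ be $A_i$ with $\mathcal D_{3-i}$ deleted. The events $A'_1,A'_2$ are independent, and (a) applies to each. ∎

## B Upper bound in the flat model: Proof of Theorem 6.1

Throughout this appendix $b$ is large, $\sigma=\sigma_b$ and $\gamma=e^{-36}$. Call a solution $u$ *crowded* if $h_i(u)<\gamma\sigma^2$ for more than $(1+\sigma/8)N$ indices $i$.

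**Lemma B.1.** *For fixed $R\ge1$ and large $N$,*
$$q(b,R)\le\exp\{N(\log R-\Lambda(b)+1/R)\}.$$
*The probability that $\mathbb B_R$ contains an uncrowded solution is at most $e^{-cN/b^3}$ times this bound.*

*Proof.* **Step 1: one sphere.** Fix $0<r\le R/\sigma$. For $u=\sigma rw$ with $|w|=1$,
$$h_i(u)/\sigma=h_i/\sigma+r\langle g_i,w\rangle+\sigma r^2/2.$$
By stationarity, the points $\zeta_i=h_i/\sigma+rZ_i+\sigma r^2/2$ form a Poisson process of intensity $Nb\sigma e^{\sigma\zeta}d\zeta$. Any vector $a\ge0$ with at most $(1+\sigma/8)N$ entries below $\gamma\sigma$ satisfies
$$|a-\zeta|^2\ge Y:=\sum_i(\zeta_i)_-^2+\gamma^2\sigma^2\big(\#\{i:\zeta_i<0\}-(1+\sigma/8)N\big)_+.$$

Condition on $(h_i)$, apply Lemma A.2(b) to the $m$ constraints with smallest $h_i$, and let $m\to\infty$. The sphere contains an uncrowded solution with probability at most $(e(1+r^2))^{N/2}\mathbb Ee^{-\sqrt{NY}}$. For arbitrary solutions the same holds with $\gamma$ replaced by $0$.

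By Markov's inequality and the Poisson Laplace functional,
$$\mathbb Ee^{-\sqrt{NY}}=N\!\int_0^\infty\! e^{-Ny}\,\mathbb P(Y\le Ny^2)\,dy\le N\!\int_0^\infty\! e^{-Ny/2}\,\mathbb Ee^{-Y/(2y)}dy\le N\!\int_0^\infty\! e^{N\min(F_0(y),F_\gamma(y))}dy,$$
where
$$F_\gamma(y)=-\frac y2-b+bJ(\sigma\sqrt y)\,e^{-x}+\Big(1+\frac\sigma8\Big)x,\qquad x=\frac{\gamma^2\sigma^2}{2y}.$$
Concavity of $J$ and $b\sigma J'(\sigma)=1$ give
$$F_0(y)\le\log\sigma-\Lambda(b)-\tfrac12-\tfrac12(\sqrt y-1)^2.$$
The prefactor contributes at most $\frac12+\log(R/\sigma)+\sigma^2/(2R^2)$ to the exponent. This proves the first bound for one sphere, with room to spare.

For the second bound, suppose first that $|y-1|\le\sigma/4$. Then $1+\sigma/4\le bJ(\sigma\sqrt y)\le2$ by Lemma A.1, so
$$F_\gamma(y)-F_0(y)\le-\sigma x/8+x^2\le-\gamma^2\sigma^3/20.$$
For all other $y$ we have $\frac12(\sqrt y-1)^2\ge\sigma^2/200$. Hence the exponent drops by at least $c\sigma^3$.

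**Step 2: the ball.** The expected number of constraints with $\min_{\mathbb B_R}h_i(\cdot)\le1$ and $|g_i|>N$ is at most
$$Nb\,\mathbb E[e^{1+R|g|};|g|>N]\le e^{-N^2/4}.$$
If there are none, then $h_i(u')+2/N\ge\min(h_i(u),1)$ whenever $u,u'\in\mathbb B_R$ and $|u-u'|\le N^{-2}$.

A solution in $\mathbb B_R$ therefore gives a solution of the model shifted by $2/N$ on one of $O(N^2)$ fixed spheres. The new solution is uncrowded if the old one is. The shift replaces $b$ by $be^{-2/N}$, which increases $NF_0$ and $NF_\gamma$ by at most $2b$. A union bound completes the proof. ∎

**Lemma B.2.** *For each $r\in(0,1]$ there is $c(r)>0$ such that $q_2(b,R,r)\le e^{-(1+c(r))bN}$ for large $b$, all $R\le b^7$, and large $N$.*

*Proof.* Cover $\mathbb B_R$ by $(1+16R/r)^N$ balls of radius $r/8$. Two solutions at distance at least $r$ lie in balls whose centers $u_1,u_2$ are at distance $\Delta\ge3r/4$. Let $\mathcal D_1=\{h(u_1)\le h(u_2)\}$ and let $\mathcal D_2$ be its complement.

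Fix $u$ in the first ball. The constraints violated at $u$ have mass $Nb$, and among them $g+u$ is standard Gaussian. Hence
$$h(u_2)-h(u_1)=\langle g+u,u_2-u_1\rangle+\tfrac12\big(|u_2-u|^2-|u_1-u|^2\big)$$
is Gaussian with standard deviation $\Delta$ and mean at least $\Delta(\Delta/2-r/8)\ge\Delta r/4$. The second ball is symmetric, so Lemma A.3(b) applies with $m=Nb\,\Phi(-r/4)$.

Each ball contains a solution with probability at most $q(b,1)\le e^{-N(\Lambda(b)-1)}$. Summing over pairs,
$$N^{-1}\log q_2(b,R,r)\le-2b\,\Phi(r/4)+O(\log b).$$
Since $2\Phi(r/4)>1$, the lemma follows. ∎

**Lemma B.3.** *For fixed $R$ and large $N$, the expected number of crowded solutions in $\mathbb B_R$ that are local maxima of $\min_ih_i(\cdot)$ is at most $\exp\{N(\log R-\Lambda(b)-1/b)\}$.*

*Proof.* Let $u$ be such a local maximum, with value $t\in[0,\gamma\sigma^2]$. The origin lies in the interior of the convex hull of the active gradients $g_i+u$. Otherwise some direction has nonnegative inner product with all of them, and the quadratic term makes the minimum increase strictly along it. By Carathéodory's theorem, some $N+1$ active gradients contain the origin in their convex hull.

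Almost surely, any $N+1$ constraints determine a unique pair $(u,t)$ at which they all equal $t$. Apply Mecke's formula and change variables from $(h_i,g_i)_{i=0}^N$ to $(u,t,(g_i+u)_{i=0}^N)$. The Jacobian is $|\det(1,g_i+u)_{i=0}^N|$. By stationarity, the expected number is at most
$${\rm vol}(\mathbb B_R)\,D_N\int_0^{\gamma\sigma^2}\frac{(Nbe^t)^{N+1}}{(N+1)!}e^{-Nbe^t}dt\ \cdot\ \mathbb P\big({\rm Poisson}(2\gamma\sigma N)\ge\sigma N/8-1\big),\tag{B.1}$$
where $D_N=\mathbb E[|\det(1,g_i)_{i=0}^N|;\,0\in{\rm conv}(g_0,\dots,g_N)]$. The last factor accounts for the other constraints with values in $[t,\gamma\sigma^2)$, whose mass is at most $2\gamma\sigma N$.

The determinant is the sum of $N+1$ signed minors, and the origin lies in the convex hull exactly when they all have the same sign. Flipping the signs of the $g_i$ shows that this has probability $2^{-N}$ given the absolute values of the minors. Thus $D_N\le2^{-N}(N+1)\sqrt{N!}$.

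The integrand in (B.1) decreases in $t$. By Stirling's formula and (4.1), the factors before the Poisson tail have exponent at most
$$\log R+1+\log b-b+\tfrac12\log\tfrac\pi2<\log R-\Lambda(b)+1/b.$$
The Poisson tail has exponent at most $(\sigma/8)\log(16e\gamma)\le-4\sigma\le-2/b$. ∎

*Proof of the upper bound in Theorem 6.1.* Suppose $\mathcal S$ meets $\mathbb B_R$ and ${\rm diam}(\mathcal S\cap\mathbb B_{R+2})<1$. Then the maximum of $\min_ih_i(\cdot)$ over $\mathbb B_{R+2}$ is attained at a solution in $\mathbb B_{R+1}$. This point is a local maximum, and it is either crowded or uncrowded. Add the bounds of Lemmas B.1–B.3 and use $1/R\le b^{-4}$. ∎

## C Lower bound in the flat model: Proof of Theorem 6.1 continued

### C.1 A barrier and a planted law

Let $\varepsilon=C_2/b$, where the absolute constant $C_2$ is fixed in Lemma C.1 and $b$ is large in terms of $C_2$. Define
$$a(t)=\begin{cases}\varepsilon e^{t/\varepsilon-1},&t\le\varepsilon,\\ t,&t\ge\varepsilon,\end{cases}\qquad f(t)=a(t)-t,\qquad V(t)=\int_t^\infty f.$$
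Then $V''=1-a'\in[0,1)$ is nonincreasing, and
$$0\le f(t)-t_-\le\varepsilon e^{-|t|/\varepsilon},\qquad0\le W(t):=V(t)-t_-^2/2\le2\varepsilon^2.\tag{C.1}$$

Define $\ell$ on $(0,\infty)$ by $\ell(a(t))=V(t)-f(t)^2/2$, and put $\ell=+\infty$ elsewhere. Differentiating,
$$\ell'(a(t))=-f(t),\qquad D(t):=\ell''(a(t))=\frac1{a'(t)}-1,\qquad\frac D{1+D}=V''.$$
So $\ell$ is convex, is $C^2$ on $(0,\infty)$, and vanishes on $[\varepsilon,\infty)$.

For $\sigma\in[\frac1{2b},\frac1b]$ put $\beta=b\sigma$ and $\nu(dt)=\beta e^{\sigma t-V(t)}dt$. By (C.1), as $b\to\infty$,
$$\int f^2d\nu=\beta\big(\sqrt{\pi/2}+o(1)\big),\qquad\int f\,d\nu=\beta(1+o(1)).$$
By the intermediate value theorem we can fix $\sigma$ in this interval so that
$$\int f^2d\nu=1,\qquad\text{and then}\qquad\mu:=\sigma\int f\,d\nu\le2/b.$$
Integration by parts gives the first relation below. The identity $\int a'(1-a')\,dt=\varepsilon/2$ gives the second:
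$$\int V''d\nu=\int f(\sigma+f)\,d\nu=1+\mu,\qquad\int V''(1-V'')\,d\nu=(1+o(1))\frac{\beta\varepsilon}2\ge\frac\varepsilon5.\tag{C.2}$$

We use the variable $v=u/\sigma$, and set
$$a_i(v)=h_i(\sigma v)/\sigma=a_i(0)+\langle g_i,v\rangle+\sigma|v|^2/2,\qquad H(v)=\sum_i\ell(a_i(v)).$$
The function $H$ is $C^2$ on the open set where it is finite, and $H(v)<\infty$ implies $\sigma v\in\mathcal S$.

Under the *planted law* $\mathbb Q$, we have $a_i(0)=a(t_i)$ for a Poisson process $(t_i)$ of intensity $N\nu$, and the $g_i$ are independent standard Gaussians. The original intensity of the $a_i(0)$ is $N\beta e^{\sigma a}da$, and the two intensities agree above $\varepsilon$. The logarithm of their ratio at $a(t)$ is $-\sigma f(t)-V(t)-\log a'(t)$. Put $\mathcal L=\int\log(1+D)\,d\nu<\infty$. The law of large numbers gives, in $\mathbb Q$-probability,
$$\frac1N\log\frac{d\mathbb Q}{d\mathbb P_b}\to I:=\mathcal L-\mu-\int V\,d\nu+\int\beta e^{\sigma t}(1-e^{-V})\,dt.\tag{C.3}$$

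### C.2 The planted point is an isolated minimum

Define
$$\ell_t(x)=\ell(a(t)+x)-\ell(a(t))+f(t)x\ge0,$$
$$U_t(x)=\inf_y\big\{2\ell_t(y)+\tfrac12(x-y)^2\big\},\qquad\Psi(x)=\int U_t(x)\,\nu(dt).$$

**Lemma C.1.** *There are absolute constants $C_2\ge60$ and $r_0\in(0,1]$ such that, for large $b$ and $0<r\le r_0/\sigma$,*
$$\min\Big\{\Psi''(0),\ \frac2{r^2}\,\mathbb E\Psi\big(rZ+\sigma r^2/2\big)\Big\}\ge1+2\mu+\frac4b.$$

*Proof.* Let $U(\zeta)=\inf_a\{2\ell(a)+(a-\zeta)^2/2\}$. The map $\zeta(t)=a(t)-2f(t)$ is an increasing bijection of $\mathbb R$ with derivative $1+V''$. At $\zeta=\zeta(t)$ the infimum is attained at $a(t)$. Hence, for this $\zeta$,
$$U'(\zeta)=-2f(t),\qquad U''(\zeta)=\frac{2V''(t)}{1+V''(t)},\qquad U_t(x)=U(\zeta+x)-U(\zeta)-U'(\zeta)x.$$
Thus $\Psi$ is convex and $\Psi(0)=\Psi'(0)=0$. By (C.2),
$$\Psi''(0)\ge\int\big(V''+\tfrac12V''(1-V'')\big)d\nu\ge1+\mu+\varepsilon/10.$$

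The function $U''$ decreases from $1$ to $0$, so $U''(\zeta)=\mathbb P(X>\zeta)$ for a random variable $X\le\varepsilon$. The image of $\nu$ under $\zeta(\cdot)$ has density
$$\varrho(\zeta(t))=\frac{\beta e^{\sigma t-V(t)}}{1+V''(t)}.$$
This density is nondecreasing, and equals $\beta e^{\sigma\zeta}$ for $\zeta\ge\varepsilon$. From $\Psi''(x)=\int U''(\zeta+x)\varrho(\zeta)\,d\zeta$ we get $\Psi'''(x)=-\mathbb E\varrho(X-x)$. This has two consequences.

First, $|\Psi'''(x)|\le2e^{\sigma|x|}$. Hence $|\mathbb E\Psi'(rZ)|\le C_1r^2$ when $\sigma r\le1$.

Second, $\Psi'''(x)-\Psi'''(-x)\ge0$ for $x\ge0$. For $x\ge1$ this difference is at least $1/12$, because for large $b$ we have $\mathbb P(|X|\le\frac12)\ge\frac12$, $\varrho(\frac12)\ge\beta$ and $\varrho(-\frac12)\le2\beta/3$. Integrating three times,
$$\Psi(x)+\Psi(-x)\ge\Psi''(0)x^2+(|x|-1)_+^3/72.$$

By convexity, for $\sigma r\le 1$,
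$$\frac2{r^2}\mathbb E\Psi(rZ+\sigma r^2/2)\ge\frac2{r^2}\mathbb E\Psi(rZ)+\sigma\,\mathbb E\Psi'(rZ)\ge\Psi''(0)+c_1r\mathbf 1_{r\ge1}-C_1\sigma r^2.$$
The constants $c_1,C_1$ do not depend on $C_2$. With $r_0=\min(1,c_1/C_1)$, the right side is at least $\Psi''(0)-C_1/b$. Take $C_2=10(C_1+6)$. ∎

Call a point $v$ *good* if $H(v)<\infty$, $|\nabla H(v)|\le1$, and the following two conditions hold:

1. $H(v')>H(v)+\langle\nabla H(v),v'-v\rangle$ whenever $0<|v'-v|\le r_0/\sigma$.
2. $\det(\nabla^2H(v)/N)\ge\exp\{N(\mathcal L-1-\mu-b^{-3})\}$.

Let $\widetilde{\mathbb Q}$ be the law obtained by drawing $(t_i)$ as under $\mathbb Q$, and then conditioning $(g_i)$ on $|\nabla H(0)|\le1$.

**Lemma C.2.** $\widetilde{\mathbb Q}(0\text{ is good})\to1$.

*Proof.* **Step 1: a uniform lower bound.** The function $2r^{-2}U_t(rZ+\sigma r^2/2)$ extends continuously to $r\in[0,r_0/\sigma]$, and lies between $0$ and $(|Z|+1)^2$. By Lemma C.1, monotone convergence and compactness, we can fix $t_*\ge\varepsilon$ so that its mean, integrated against $\nu$ over $t\le t_*$, exceeds $1+2\mu+3/b$ for all these $r$.

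Keep only the indices with $t_i\le t_*$. Let $G$ have rows $g_i$, let $\mathbf f=(f(t_i))$ and $\mathbf D={\rm diag}(D(t_i))$, and let $P$ be the projection orthogonal to $\mathbf f$. Then
$$\nabla H(0)=-G^\top\mathbf f,\qquad\nabla^2H(0)=G^\top\mathbf DG-N\mu_NI_N,\qquad\mu_N:=\frac\sigma N\sum_if(t_i).$$
In probability, $\mu_N\to\mu$ and $|\mathbf f|^2/N\to1$.

Let $T$ be the closure of the set of vectors $x$ such that, for some $r\in(0,r_0/\sigma]$,
$$\sum_i\ell_{t_i}(rx_i+\sigma r^2/2)\le N(\mu+1/b)\,r^2/2.\tag{C.4}$$
For such $x$ and $r$, the definition of $U_t$ gives
$$\frac{|Z-x|^2}N\ge\frac2{Nr^2}\sum_iU_{t_i}(rZ_i+\sigma r^2/2)-2\mu-\frac2b.$$
By the uniform law of large numbers, ${\rm dist}(Z,T)^2\ge(1+\frac1{2b})N$ with probability tending to one.

The set $T'=\{x:{\rm dist}(Px,T)\le1\}$ satisfies ${\rm dist}(Z,T')\ge{\rm dist}(Z,T)-|Z-PZ|-1$. Lemma A.2(a) therefore shows that, with $\mathbb Q$-probability tending to one, ${\rm dist}(PGw,T)>1$ for every unit $w$.

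Given $(t_i)$, the matrix $PG$ is independent of $G^\top\mathbf f$, so the same holds under $\widetilde{\mathbb Q}$. Under that law $|Gw-PGw|\le1/|\mathbf f|$. Hence, with $\widetilde{\mathbb Q}$-probability tending to one, (C.4) fails for $x=Gw$, for all unit $w$ and all $r\in(0,r_0/\sigma]$.

**Step 2: condition 1.** Summing over all indices,
$$H(v)-H(0)-\langle\nabla H(0),v\rangle=\sum_i\ell_{t_i}\big(\langle g_i,v\rangle+\sigma|v|^2/2\big)-N\mu_N|v|^2/2.$$
The terms with $t_i>t_*$ are nonnegative, so Step 1 gives condition 1. Letting $r\to0$ in Step 1 also gives $G^\top\mathbf DG/N\succeq(\mu+1/b)I_N$.

**Step 3: condition 2.** By the Marchenko–Pastur theorem for a general diagonal matrix [SB95], the spectral distribution of $G^\top\mathbf DG/N$ converges under $\mathbb Q$ to a law $F$. Its Stieltjes transform $\chi(x)=\int(\lambda-x)^{-1}F(d\lambda)$ solves
$$x=\psi(\chi):=-\frac1\chi+\int\frac D{1+\chi D}\,d\nu.$$
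Replacing $G$ by $PG$ is a perturbation of bounded rank, so the limit is the same under $\widetilde{\mathbb Q}$. By Step 2, $F$ is supported on $[\mu+1/b,\infty)$. The equation thus holds for real $x\le\mu$, with $\chi(x)>0$.

By (C.2), $\psi(1)=\mu$, and for $0<\chi\le1$,
$$\chi^2\psi'(\chi)\ge1-\int(V'')^2d\nu\ge\varepsilon/5-\mu>0.$$
Since $\chi(\cdot)$ is continuous and tends to $0$ at $-\infty$, it follows that $\chi(\mu)=1$.

On $(-\infty,\mu]$, the two functions
$$\int\log(\lambda-x)F(d\lambda)\qquad\text{and}\qquad\int\log(1+\chi(x)D)\,d\nu-\log\chi(x)-1-x\chi(x)$$
both have derivative $-\chi(x)$, unless the first is identically $+\infty$. As $x\to-\infty$, the first is at least $\log|x|$ and the second equals $\log|x|+o(1)$. Hence
$$\int\log(\lambda-\mu)F(d\lambda)\ge\mathcal L-1-\mu.$$
The eigenvalues of $\nabla^2H(0)/N$ are bounded away from zero, so lower semicontinuity gives condition 2. ∎

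### C.3 Counting good points

Given $(t_i)$, the gradient $\nabla H(0)$ is $\mathsf N(0,|\mathbf f|^2I_N)$ under $\mathbb Q$. By (C.3) and Lemma C.2,
$$\mathbb P_b(0\text{ is good})\ge{\rm vol}(\mathbb B_1)(2\pi N)^{-N/2}e^{-NI-o(N)}.$$

For $|y|\le1$, let $n(y)$ be the number of good points in $\mathbb B_{R/\sigma}$ with gradient $y$. By condition 1, any two of them are more than $r_0/\sigma$ apart. A packing bound gives
$$\mathbb E\,n(y)\le q(b,R)+(1+2R/r_0)^Nq_2(b,R,r_0).$$
The area formula, condition 2 and stationarity give
$$\int_{\mathbb B_1}\mathbb E\,n(y)\,dy\ge{\rm vol}(\mathbb B_{R/\sigma})\,N^Ne^{N(\mathcal L-1-\mu-b^{-3})}\,\mathbb P_b(0\text{ is good}).$$
Combining these three inequalities,
$$q(b,R)+(1+2R/r_0)^Nq_2(b,R,r_0)\ge\exp\{N(\log R+\Sigma-b^{-3}-o(1))\},\tag{C.5}$$
where
$$\Sigma=-\log\sigma-\frac12+\int V\,d\nu-\int\beta e^{\sigma t}(1-e^{-V})\,dt.$$

The last integral equals $b(1-J(\sigma))+\int(e^W-1)\,d\nu$. Using $\int f^2d\nu=1$, we obtain
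$$\Sigma=-\big[b(1-J(\sigma))+\log\sigma\big]-\int(e^W-1-W)\,d\nu-\frac12\int(f^2-t_-^2)\,d\nu.$$
The bracket is at most $\Lambda(b)$. Both integrands vanish for $t\ge\varepsilon$, and by (C.1) the integrals are $O(\varepsilon^4)$ and $O(\varepsilon^3)$ respectively. So $\Sigma\ge-\Lambda(b)-Cb^{-3}$.

By Lemma B.2 and $\Lambda(b)\le b$, the $q_2$ term in (C.5) is exponentially smaller than the right side. This completes the proof of Theorem 6.1. ∎

## D From the flat model to the sphere: Proof of Theorem 5.3

Let $k=|\kappa|$ be large, and set
$$N=d-2,\qquad R=\log^5k,\qquad M=\log^{12}k.$$
For $|\rho|<1$, the *slice* $\{\theta\in\mathbb S^{d-1}:\langle\theta,\theta_*\rangle=\rho\}$ is an $N$-dimensional sphere. We give it the distance $k|\theta-\theta'|$, and write $s=\sqrt{1-\rho^2}$ and $K=ks$.

Until Section D.3, the number of samples is Poisson with mean $N\delta$, and $b=\delta p_\rho$. The law of the data is invariant under rotations fixing $\theta_*$. We use the fact that a cap of angular radius $\vartheta\le\pi/2$ in $\mathbb S^N$ has normalized measure between $\sin^N\vartheta/(\pi N)$ and $\sin^N\vartheta$.

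### D.1 Local comparison

**Lemma D.1.** *Uniformly in $\rho$, we have $p_\rho\asymp\Phi(-k)\,\omega(-\rho k)$. Let $\theta,e$ be unit vectors and put $\tilde z=z+k\theta$. Conditionally on $\langle z,\theta\rangle<-k$, each of $|k\langle\tilde z,\theta\rangle|$ and $|\langle\tilde z,e\rangle|$ exceeds $t$ with probability at most $Ce^{-t/2}$.*

*Proof.* Suppose first that $z$ is standard Gaussian, conditioned on $\langle z,\theta\rangle<-k$. Then $-k\langle\tilde z,\theta\rangle$ is stochastically dominated by a standard exponential variable, and the component of $\tilde z$ orthogonal to $\theta$ is standard Gaussian.

Let $\rho=\langle\theta,\theta_*\rangle$. The logarithm of the weight $\omega(\langle z,\theta_*\rangle)/\omega(-\rho k)$ is at most $L(1+|\langle\tilde z,\theta_*\rangle|)$ in absolute value. So the weight has mean $\asymp1$ and bounded second moment. The first claim follows, and Cauchy–Schwarz gives the second. ∎

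Fix a point $\theta_0=\rho\theta_*+se_0$ of the slice. Identify $\{\theta_*,e_0\}^\perp$ with $\mathbb R^N$, and for $|u|\le K$ put
$$\theta(u)=\rho\theta_*+k^{-1}\big(\sqrt{K^2-|u|^2}\,e_0+u\big).$$
Events concerning solutions $u$ of the flat model can be read on the slice through this map.

**Lemma D.2.** *Fix $c_*\in(0,\frac12]$, let $k$ be large, and let $1\le b\le\log^2k$.*

*(a) Suppose $K\ge k^{c_*}$, and let $E$ be the event defining either $q(\cdot,R)$ or $q_2(\cdot,6R,1)$. Its probability on the slice satisfies*
$$e^{-N/R}\,\mathbb P_{b+1/R}(E)\le\mathbb P(E)\le e^{N/R}\,\mathbb P_{b-1/R}(E).$$

*(b) For every $K>0$, the probability that $\theta(u)$ is a solution for some $|u|\le\min(K,1)/M$ is at most $e^Nq(c_2b,1)$. Here $c_2>0$ depends only on $\varphi$.*

*Proof.* Put $h=k(\langle z,\theta_0\rangle+k)$ and $\xi=-\langle z,e_0\rangle-K$. Let $g$ be the component of $z$ in $\mathbb R^N$. It is standard Gaussian and independent of $(h,\xi)$. The constraint at $\theta(u)$ reads
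$$h+\langle g,u\rangle+(K+\xi)\big(K-\sqrt{K^2-|u|^2}\big)\ge0.\tag{D.1}$$

Call the constraint *regular* if $|h|,|\xi|\le M$. Write $x=-k+h/k$. On $[-M,M]$, the intensity of $h$ among regular constraints is
$$N\delta\,k^{-1}\phi(k)\,e^{h-h^2/(2k^2)}\ \mathbb E\big[\omega(\rho x-sZ);\,|sh/k+\rho Z|\le M\big].\tag{D.2}$$
By Assumption 5.1, the expectation is $\asymp\omega(-\rho k)$, and its truncation has relative effect $O(e^{-cM^2})$.

(a) Replacing $x$ by $-k$ in the untruncated expectation amounts to shifting $Z$ by $\rho h/K$. This changes the expectation by a factor $1+O(M/K)$. Integrating over $h<0$, and using Lemma D.1 for $h<-M$, we see that (D.2) equals $Nbe^h(1+O(M/K))$.

For regular constraints and $|u|\le6R$, the last term of (D.1) is $|u|^2/2+O(M^2/K)$. By shifting $h$ and thinning, the solution set of the regular constraints can therefore be sandwiched between those of two truncated flat models. These have parameters $b\pm1/R$, and their values $h_i$ are restricted to intervals containing $[-M+1,M-1]$.

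It remains to restore the deleted constraints. For $\theta=\theta(u)$ with $|u|\le6R$, we have $k|\theta-\theta_0|\le7R$ and
$$h=k\langle\tilde z,\theta\rangle+k\langle\tilde z,\theta_0-\theta\rangle+\tfrac12k^2|\theta-\theta_0|^2,\qquad\xi=-\langle\tilde z,e_0\rangle+k\langle\theta-\theta_0,e_0\rangle.$$
By Lemma D.1, the irregular constraints violated at $\theta$ have mass at most $CNbe^{-cM/R}\le N/(2R)$. The same bound holds for the deleted flat constraints. Indeed $h=h(u)-\langle g+u,u\rangle+|u|^2/2$, and among violated constraints $-h(u)$ is standard exponential and $g+u$ is standard Gaussian. Lemma A.3(a) now gives the claim.

(b) In this range the last term of (D.1) is at most $1$ for regular constraints, and (D.2) is at least $cNbe^h$. Keep only the regular constraints, shift $h$ by $1$, and thin. Then restore the deleted flat constraints as in (a). ∎

We now choose $c_*$. Call a slice *wide* if $K\ge k^{c_*}$, and *narrow* otherwise. A narrow slice has $1-|\rho|\le1/k$. By Lemma D.1, $p_\rho\asymp p_{\rho'}$ for $\rho'={\rm sign}(\rho)(1-1/k)$. The slice at $\rho'$ has $K\ge\sqrt k$. Therefore
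$$\delta_*p_\rho\ge c_3\log k\quad\text{on narrow slices},\tag{D.3}$$
with $c_3$ independent of $c_*$. Fix $c_*=\min(\frac12,\frac{c_3}4,\frac{c_2c_3}8)$.

On narrow slices, $b_*(K)/p_\rho\le2c_*\log k/p_\rho\le\delta_*/2$. So the supremum defining $\delta_*$ can be restricted to wide slices, where
$$c_*\log k\le b_*(K)\le2\log k.$$
Within distance $k^{-2}$ of $\kappa$, the density of $\langle z,\theta\rangle$ is at most $Ckp_\rho$. Since $\Lambda'\ge\frac12$, it follows that
$$\delta_*(\kappa\pm k^{-2})=(1+O(1/k))\,\delta_*(\kappa).\tag{D.4}$$

### D.2 Solutions on one slice

**Proposition D.3.** *There are $c_4,C_4>0$ such that the following hold for large $k$ and $N\ge N_0(k)$.*

*(a) If $\delta\le(1-C_4\log^{-4}k)\delta_*$, a solution exists with probability at least $e^{-Nk^{-10}}$.*

*(b) If $\delta\ge(1-c_4\log^{-4}k)\delta_*$, each slice contains a solution with probability at most $e^{-N\log^{-4}k}$.*

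*Proof of (a).* For $C_4$ large enough, some wide slice has
$$b\le b_*(K)-(4C_0+2)\,b_*(K)^{-3}.$$
By monotonicity we may assume equality. Only solutions on this slice are considered below.

Let $A(\theta)$ be the event that a solution lies within distance $R+1$ of $\theta$, and let $\mathsf p$ be its probability. Lemma D.2(a), Theorem 6.1 and $\Lambda'\ge\frac12$ give
$$\mathsf p\ge e^{-N/R}q(b+1/R,R)\ge\big((R+3)/K\big)^N.\tag{D.5}$$

Let $A^*(\theta)$ be the event that $A(\theta)$ holds and that the solutions within distance $6R$ of $\theta$ have diameter at most $2$. By Lemmas D.2(a) and B.2,
$$\mathbb P(A(\theta)\setminus A^*(\theta))\le e^{-(1+c)bN}\le\mathsf p/2.$$
Let $X$ be the normalized measure of $\{\theta:A^*(\theta)\text{ holds}\}$, so that $\mathbb EX\ge\mathsf p/2$. We bound $\mathbb EX^2$ by splitting the pairs $(\theta_1,\theta_2)$ according to their distance $\Delta$.

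*Pairs with $\Delta\le4R$.* On $A^*(\theta_1)$, fix a solution within $R+1$ of $\theta_1$. Every such $\theta_2$ for which $A(\theta_2)$ holds lies within $R+3$ of this solution. By (D.5), these pairs contribute at most $\mathsf p\,((R+3)/K)^N\le\mathsf p^2$.

*Pairs with $\Delta>4R$.* Let $e=(\theta_2-\theta_1)/|\theta_2-\theta_1|$, and partition the constraints by the sign of $\langle z,e\rangle$. For $\theta$ within $R+1$ of $\theta_1$,
$$\langle z,e\rangle=\langle\tilde z,e\rangle-k\langle\theta,e\rangle\ge\langle\tilde z,e\rangle+\Delta/2-R-1.$$
By Lemma D.1, the constraints violated at $\theta$ with $\langle z,e\rangle\le0$ have mass at most $m=CNbe^{-R/2}$. The symmetric statement holds near $\theta_2$. By Lemma A.3(b), these pairs contribute at most $e^{2m}\mathsf p^2$.

Therefore $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge e^{-2m}/8\ge e^{-Nk^{-10}}$.

*Proof of (b).* Averaging over rotations shows that the probability of a solution on the slice is at most the probability of a solution in a given cap, divided by the measure of that cap.

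On a narrow slice, (D.3) gives $b\ge4c_*\log k/c_2$. By monotonicity we may assume equality. Lemmas D.2(b) and B.1 bound the probability by
$$\pi N(Mk^{c_*})^Ne^N\,q(4c_*\log k,1)\le e^{-N}.$$

On a wide slice, lower $b$ to the largest multiple of $1/R$ not exceeding $(1-c_4\log^{-4}k)\,b_*(K)$. Only finitely many values occur, so Theorem 6.1 applies to all of them once $N\ge N_0(k)$. By Lemma D.2(a), the probability is at most
$$\pi N\Big(\frac KR\Big)^Ne^{N/R}\,q\Big(b-\frac1R,R\Big)\le\pi N\exp\Big\{N\Big(\frac{2c_4}{\log^3k}+\frac3R-\frac{c_0}{8\log^3k}\Big)\Big\}.$$
Take $c_4=c_0/32$. ∎

### D.3 Return to a fixed number of samples

We prove Theorem 5.3 with $C=2C_4$ and $c=c_4/2$. Let $\mathbf Z$ be the matrix with rows $z_1,\dots,z_n$.

**Existence.** Put $\kappa'=\kappa+k^{-2}$ and $\delta'=(1-C_4\log^{-4}|\kappa'|)\,\delta_*(\kappa')$. By (D.4), $\delta\le(1-1/k)\delta'$. Also $e^{k^2/3}\le\delta'\le e^{k^2}$ by Lemma D.1. A Poisson variable of mean $N\delta'$ is therefore smaller than $n$ with probability at most $e^{-N}$.

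By Proposition D.3(a) and monotonicity, the function
$$F(\mathbf Z)=\min_{|\theta|=1}|(\kappa'\mathbf 1-\mathbf Z\theta)_+|$$
vanishes with probability at least $e^{-2Nk^{-10}}$.

By Assumption 5.1, $\log\omega$ is within a bounded distance of its convolution with a Gaussian kernel. If the kernel is wide enough, this convolution has second derivative at most $1/2$. So the law of $\langle z,\theta_*\rangle$ is a bounded perturbation of a strongly log-concave law. The Bakry–Émery and Holley–Stroock criteria, with tensorization, give a dimension-free logarithmic Sobolev inequality for $\mathbf Z$ [BGL14, Chapter 5].

Since $F$ is $1$-Lipschitz, Herbst's argument gives $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-ct^2}$. Hence $\mathbb EF\le Ck^{-5}\sqrt d$. With probability tending to one, there is thus a unit vector $\theta$ whose violation vector $\mathbf e=(\kappa'\mathbf 1-\mathbf Z\theta)_+$ satisfies $|\mathbf e|\le k^{-4}\sqrt d$.

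We now remove these violations. Let $G$ be the restriction of $\mathbf Z$ to $\theta_*^\perp$, a standard Gaussian matrix. With probability tending to one,
$$|G^\top\lambda|+2k\langle\lambda,\mathbf 1\rangle\ge\tfrac12\sqrt d\,|\lambda|\quad\text{for all }\lambda\ge0.\tag{D.6}$$
Indeed, (A.1) compares the minimum over unit $\lambda\ge0$ with $|Z'|-|(Z+2k\mathbf 1)_-|$, and $\delta\,\mathbb E(Z_1+2k)_-^2\le1/16$.

By the minimax theorem and (D.6),
$$\max_{|x|\le2k^{-4}}\min_i\,(Gx-\mathbf e)_i=\min_{\lambda\ge0,\ \langle\lambda,\mathbf 1\rangle=1}\big\{2k^{-4}|G^\top\lambda|-\langle\lambda,\mathbf e\rangle\big\}\ge-4k^{-3}.$$
For a maximizer $x$, the unit vector $(\theta+x)/|\theta+x|$ has margin at least $(\kappa'-4k^{-3})/(1-2k^{-4})\ge\kappa$.

**Non-existence.** Put $\kappa'=\kappa-k^{-2}$ and $\delta'=(1-c_4\log^{-4}|\kappa'|)\,\delta_*(\kappa')$. By (D.4), $\delta'<\delta$. With probability tending to one, the $n$ samples contain a Poisson sample of mean $N\delta'$, and $\max_i|z_i|\le d$.

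Every unit vector is within Euclidean distance $d^{-2}$ of one of $O(d^2)$ fixed slices. A $\kappa$-margin solution therefore gives a $\kappa'$-margin solution on one of them. Proposition D.3(b) and a union bound complete the proof. ∎

## E Evaluating the formula: Proofs of Theorem 4.2 and Corollary 5.4

*Proof of Theorem 4.2.* For random labels $p_\rho=\Phi(\kappa)$, so $\delta_*=b_*(k)/\Phi(\kappa)$. Parts (a) and (b) follow from Theorem 5.3 and $b_*(k)\sim\log k$.

For (c), put $b=\delta\Phi(\kappa)$, and substitute $\lambda=ky$ and $u=k^2/(2\sigma^2)$ in (4.2). Conditionally on $Z<\kappa$, the variable $k(\kappa-Z)$ is stochastically dominated by a standard exponential variable, and is within $O(k^{-2})$ of it in total variation. The right side of (4.2) is therefore $y^2\sigma^2/2+\Theta(\sigma)$, where, uniformly in $\sigma$,
$$\Theta(\sigma)=b(1-J(\sigma))+O(b/k^2),\qquad\Theta(\sigma)\le2b/\sigma^2.$$
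Writing $\lambda=x-1/x$ with $x>1$ gives $\Gamma(\lambda)=\frac12(1-x^{-2})+\log x$. Hence
$$0\le\Gamma(\lambda)-\tfrac12-\log\lambda\le\lambda^{-2},\qquad\Gamma(\lambda)\ge\tfrac14\min(\lambda,1).$$

Suppose $b=b_*(k)+1/k$, and take $y=1/\sigma_b$. The convex function $y^2\sigma^2/2+b(1-J(\sigma))$ is minimized at $\sigma_b$, with value
$$\tfrac12+\log y+\Lambda(b)\ge\tfrac12+\log(ky)+\tfrac1{2k}.$$
So (4.2) holds.

Suppose instead $b=b_*(k)-1/k$, and let $c'=J(\sigma_0)/2$. For $y\ge k^{-c'}$, take $\sigma=1/y$. Then $b(1-J(\sigma))+\log\sigma\le\Lambda(b)$. This follows from Lemma A.1 if $\sigma\le\sigma_0$, and otherwise the left side is at most $(1-2c')b+c'\log k<\Lambda(b)$. The right side of (4.2) is thus at most
$$\tfrac12+\log(ky)-\tfrac1{2k}+O(b/k^2)<\Gamma(ky).$$
For $y<k^{-c'}$, its infimum over $\sigma$ is at most $2y\sqrt b<\frac14\min(ky,1)$. So (4.2) fails for every $\lambda$. Since (4.2) is monotone in $\delta$, part (c) follows. ∎

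*Proof of Corollary 5.4.* Put $l=\log k$, $\bar p=2C_{\rm tail}e^{-\alpha k}\Phi(\kappa)$ and $\rho=1-t/k$. Lemma D.1 gives $p_\rho\asymp\bar p\,e^{\alpha\min(t,k)}$. We have $b_*(K)\le2l$ always, and $b_*(K)\ge l/2$ at $t=1$. So only wide slices with bounded $t$ matter in Definition 5.2.

On these slices $s=O(k^{-1/2})$. Averaging the tail expansion of $\omega$ as in the proof of Lemma D.1 gives $p_\rho=\bar p\,e^{\alpha t}(1+o(1/l))$.

Write $t=\tau/(\alpha l)$, so that $K^2=(1+o(1))\,2\tau k/(\alpha l)$. By (4.1),
$$2b_*(K)=2\log K+2\log\log K+2+\log\frac\pi2+o(1)\le l+\log\tau+\log l+2+\log\frac\pi{4\alpha}+o(1),$$
with equality at $\tau=1$. Using $\log\tau\le\tau-1$ and $e^{-\tau/l}(l+\tau)\le l$, we obtain
$$2\bar p\,\frac{b_*(K)}{p_\rho}\le l+\log l+1+\log\frac\pi{4\alpha}+o(1),$$
again with equality at $\tau=1$. This evaluates $\delta_*$, and Theorem 5.3 gives the corollary. ∎
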